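# Rounds of Exploration and Mistake Bounded Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansour showed that a mistake bound of $d$ for a class of strategies makes it possible to find a near-best strategy in any POMDP from $H^{O(d)}$ trajectories, where $H$ is the horizon. His algorithm collects its trajectories in $d+1$ adaptive rounds. We determine how far the number of rounds can be reduced, for fixed $d$ and fixed accuracy $\epsilon<1/4$, and for classes of deterministic two-action strategies that depend only on the last observation.

Suppose that observations are long, and that an exploring agent's memory holds $k$ of them but falls somewhat short of $k+1$. With $R$ rounds, the worst-case number of trajectories is $H^d$, up to logarithmic factors, if $R(k+2)>d$. Otherwise it is $2^{H/R}$, up to polynomial factors. If the class is accessible only through a bounded number of calls to a realizable mistake bounded algorithm, then polynomially many trajectories suffice exactly when $R(k+1)>d$. Thus, for memoryless exploration, Mansour's $d+1$ rounds are optimal for black box reductions, and $\lfloor d/2\rfloor+1$ rounds are optimal when the class is known and computation is unrestricted. We also characterize the number of rounds that each individual class needs when exploring agents have bounded memory.

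## 1 Introduction

There are two classical ways to gather experience for choosing a strategy from a class $\mathcal F$ in an unknown Partially Observable MDP (POMDP). Kearns, Mansour and Ng [KMN99] act at random, and need about $2^H$ trajectories. Mansour [Man99] assumes that $\mathcal F$ can be learned with $d$ mistakes, and reduces this to a polynomial in $H$.

The saving has a cost. The random actions of [KMN99] can all be executed in one batch. In [Man99] the strategies run at each level of a recursion are computed from the trajectories of the previous level, so there are $d+1$ batches, which we call *rounds*. Every round requires collecting the data and deploying new strategies. We ask whether these rounds are necessary.

The answer depends on what a deployed agent can remember during a trajectory. An agent that can store $d$ observations can run the mistake bounded algorithm itself, guessing the steps at which it errs, like the experts of Ben-David, Pál and Shalev-Shwartz [BPS09]. Then one round suffices. More generally, an agent that stores $k$ observations can correct $k$ mistakes and bring back the observation on which the next mistake occurs. So each round accounts for $k+1$ mistakes.

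We show that a round can account for exactly one mistake more than this. As in the lower bound of [Man99], the class consists of deterministic strategies that map the last observation to one of two actions. Let observations have $b$ bits, and let the exploring agents have $s$ bits of memory, where
$$kb\le s\le (k+1)b-4d(H+\log b).$$
For fixed $d$, $R$ and $\epsilon<1/4$ we prove the following.

* If $R(k+2)>d$, then $\tilde O(H^d)$ trajectories suffice (Theorem 4.1). The exponent $d$ is optimal even with unlimited rounds and memory.
* If $R(k+2)\le d$, then some class requires $\Omega(2^{H/R})$ trajectories (Theorem 5.3). For every class, $2^{H/R}\mathrm{poly}(H)$ trajectories suffice, even with no memory (Theorem 4.3).

The lower bound is information theoretic. It holds for deterministic POMDPs, and the algorithm may output any strategy. For example, with one round the $2^H$ of [KMN99] is unavoidable already for $d=2$, even for agents that remember almost a whole observation. Theorems 4.1 and 4.3 assume that $\mathcal F$ is known. We do not claim that they are computationally efficient, or that their dependence on $\epsilon$ is optimal.

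The additional mistake cannot be gained through the black box interface of [Man99]. There the threshold is $R(k+1)>d$ (Theorems 4.2 and 5.4), where the slack in the memory condition also involves the logarithm of the number of calls. In particular, for memoryless exploration the depth of Mansour's recursion cannot be reduced even by one.

Finally, every class with a finite mistake bound $d$ has its own threshold $r(\mathcal F)\le\lfloor d/2\rfloor+1$ (Theorem 6.2). With $r(\mathcal F)$ rounds, polynomially many trajectories of memoryless agents suffice. With $R<r(\mathcal F)$ rounds, $\Omega(2^{H/R})$ trajectories are necessary under any finite memory bound that is fixed in advance.

Limits on rounds have been studied for tabular and linear MDPs [ZJZJ22, HCZ+22]. Zhang et al. [ZJZJ22] show that $\Omega(H/\log T)$ batches are needed with $T$ trajectories, which is the familiar behavior of a combination lock. There the competing class contains all policies, so its mistake bound grows with $H$. We use a lock as well, and the difficulty is to keep it fully hard when the mistake bound is constant. The sample complexity of policy search with unlimited rounds is studied in [JLR+23, LLS+26].

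For one round and no memory, the combinatorics behind our question is known from private learning [BNS19, FX15, AMSY23]. Alon et al. [AMSY23] prove a dichotomy: the best probability with which one random function fits every realizable sample of size $m$ is either inverse polynomial or $2^{-m}$. By Feldman and Xiao [FX15], lines in planes over large fields fall on the hard side, although their mistake bound is two. Li et al. [LLS+26] use labeled lines to exclude small "sunflower" covers by Markov policies. Our hard class extends these examples to polynomials, and Section 6 extends the dichotomy to several rounds and to agents with memory.

Section 2 defines the model. Section 3 treats memoryless exploration, which contains the main algorithmic idea, and Section 4 gives the general algorithms. Section 5 proves the lower bounds, and Section 6 treats individual classes.

## 2 Preliminaries

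### 2.1 POMDPs, controllers and rounds

Observations belong to a countable set $X$. We say that they have $b$ bits if $|X|\le 2^b$. The actions are $0$ and $1$. A trajectory $t$ starts with a reset, lasts $H$ steps, and has a return $\mathrm{ret}(t)\in[0,1]$. The expected return of a strategy $f$ is $V(f)$. Given a nonempty class $\mathcal F\subseteq\{0,1\}^X$, a strategy is *$\epsilon$-near-best* if its expected return is at least $\sup_{f\in\mathcal F}V(f)-\epsilon$.

An *$s$-bit controller* has a state in $\{0,1\}^s$, with a given initial value. At step $i$, in state $w$ and with observation $x$, it takes an action $\alpha_i(w,x)$ and moves to a state $\mu_i(w,x)$. The functions $\alpha_i,\mu_i$ are arbitrary, and their descriptions are not counted as memory. The controller is *memoryless* if $s=0$. Allowing controllers to see rewards would not affect our lower bounds, in which rewards are paid only at the last step.

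An *$(R,s)$-algorithm* works in $R$ rounds. In each round it chooses a list of $s$-bit controllers, using its coins and all earlier trajectories. Each controller is run once, and the algorithm then receives the complete trajectories. At the end it outputs an arbitrary strategy. The algorithm itself has unlimited memory. It *succeeds* if, in every POMDP, its output is $\epsilon$-near-best with probability at least $2/3$. We count its total number of trajectories in the worst case.

A *sample* is a finite sequence $S=((x_1,a_1),\dots,(x_n,a_n))$ of observations labeled by actions. A controller or a function *passes* $S$ if it takes the actions $a_1,\dots,a_n$ when shown $x_1,\dots,x_n$. We also regard a trajectory as a sample, by ignoring its rewards.

An *explorer* is a random controller, and $\pi(S)$ is the probability that it passes $S$. Thus $\pi$ equals $1$ on the empty sample and does not increase when a sample is extended. The probability of a trajectory is a product of a factor due to the POMDP and a factor due to the agent. Hence, for every $f\in\mathcal F$ and every bounded $\psi$,
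$$E_{\text{explorer}}\big[\psi(t)\,\mathbf 1\{f\text{ passes }t\}\big]=E_f\big[\psi(t)\,\pi(t)\big].\tag{1}$$
The same holds for prefixes of a fixed length, including prefixes that end with an observation.

In asymptotic notation $d$, $k$ and $R$ are constants, and $\tilde O$ hides factors logarithmic in $H/\epsilon$. We write $\log$ for the binary logarithm.

### 2.2 Mistake bounds

For a class $G$ and a sample $S$, let $G_S$ be the set of members of $G$ that pass $S$. Let $\dim G$ be the optimal mistake bound of $G$, with $\dim\emptyset=-1$. We use three facts from [Lit88].

* The function $\dim$ is monotone, and is at least the VC dimension.
* A class of dimension $0$ has exactly one member.
* For nonempty $G$ and any $x$, at most one label $a$ satisfies $\dim G_{(x,a)}=\dim G$.

Let $\sigma_G(x)$ be this label if it exists, and $0$ otherwise. Write $G^x=G_{(x,1-\sigma_G(x))}$, so that $\dim G^x<\dim G$.

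Call a nonempty class *irreducible* if the label exists for every $x$. This is the simplest case of a notion of Ghazi et al. [GGKM21]. A nonempty class that is not irreducible is the union of two classes of smaller dimension.

A *black box* algorithm is not given $\mathcal F$. Instead it has access to a deterministic algorithm $A$ that learns $\mathcal F$ with at most $d$ mistakes. We assume that $A$ is *realizable*, meaning that its hypothesis always lies in $\mathcal F$. A *query* consists of a sample $U$ and an observation $x$, and returns the prediction of $A$ on $x$ after being fed $U$. Controllers may also make queries, but they carry only their $s$ bits from one step to the next.

### 2.3 Uniform convergence

We use the relative deviation bounds of Vapnik and Chervonenkis (see [BBL05, Theorem 5.1]).

**Theorem 2.1** *Consider a family of events that induces at most $\Gamma$ subsets on any $2n$ points. Let $P_n$ be the empirical distribution of $n$ independent draws from $P$. With probability at least $1-8\Gamma e^{-nu^2/4}$, every event $E$ in the family satisfies*
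$$|P_n(E)-P(E)|\le u\sqrt{\max\{P(E),P_n(E)\}}.$$

Given an explorer and $p\in(0,1]$, define
$$V^p(f)=E_f\big[\mathrm{ret}(t)\,\mathbf 1\{\pi(t)\ge p\}\big].$$
Then
$$V(f)-\Pr_f[\pi(t)<p]\le V^p(f)\le V(f).\tag{2}$$
The next lemma is a form of the trajectory reuse of [KMN99].

**Lemma 2.2** *Let $\dim\mathcal F\le d$ and $\eta,\delta\in(0,1/2)$. From $O\big(\frac1{p\eta^2}\log\frac H{p\eta\delta}\big)$ runs of an explorer, one can estimate $V^p(f)$ within $\eta$ for all $f\in\mathcal F$ simultaneously, with probability at least $1-\delta$.*

**Proof:** Run the explorer $n$ times. Discard a trajectory $t$ if $\pi(t)<p$, and otherwise keep it with probability $p\cdot\mathrm{ret}(t)/\pi(t)$. Let $E_f$ be the event that $t$ is kept and $f$ passes it. By (1), $P(E_f)=pV^p(f)\le p$. The estimate is $P_n(E_f)/p$.

By Sauer's lemma, Theorem 2.1 applies with $\Gamma=(2nH+1)^d$. Take $u=\eta\sqrt p/2$. The conclusion of the theorem gives $\sqrt{P_n(E_f)}\le u+\sqrt p\le2\sqrt p$, and therefore $|P_n(E_f)-P(E_f)|\le\eta p$. The stated $n$ makes the failure probability at most $\delta$. □

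## 3 Memoryless exploration

Running $\sigma_G$ brings the agent to its first mistake, which lowers the dimension by one. To get further, it seems that the agent must remember where the mistake occurred.

The following lemma shows that this is unnecessary. If the dimension really drops by only one, then all the observations on which $\sigma_G$ errs lead to the *same* corrected hypothesis. They can therefore coordinate through a random hash of that hypothesis. For point functions this reduces to the hashing used in [BNS19].

**Lemma 3.1** *Let $G$ be nonempty, with $\dim G\le D$. There is a random function $g_G:X\to\{0,1\}$ such that every sample $S$ of length at most $H$ satisfies one of the following.*

1. *The function $g_G$ passes $S$ with probability at least $1/(e(H+1))$.*
2. *The class $G_S$ is the union of two classes, each of which is empty or has dimension at most $D-2$.*

**Proof:** We may assume that $\dim G=D$. If $G^x$ is nonempty, give $x$ the *color* $c_x=\sigma_{G^x}$, which is a function on $X$. Mark each distinct color independently with probability $1/(H+1)$. Set $g_G(x)=1-\sigma_G(x)$ if $x$ has a marked color, and $g_G(x)=\sigma_G(x)$ otherwise.

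Let $K=G_S$, and assume that the second alternative fails. Then $K$ is nonempty and $\dim K\ge D-1$. Call an observation of $S$ *flipped* if its label differs from its value under $\sigma_G$.

If no observation is flipped, then $g_G$ passes $S$ whenever none of the at most $H$ colors in $S$ is marked. This has probability at least $(1-\frac1{H+1})^H\ge1/e$.

Otherwise, consider any flipped $x$. Since $K\subseteq G^x$, we have $\dim K=\dim G^x=D-1$. Also $K$ is irreducible, since the second alternative fails. So for every $z\in X$, the class $K_{(z,\sigma_K(z))}$ has dimension $D-1$, and hence so does $(G^x)_{(z,\sigma_K(z))}$. This shows that $c_x=\sigma_K$. All flipped observations therefore have the color $\sigma_K$.

Now let $z$ be an observation of $S$ that is not flipped. Every member of $K$ takes the value $\sigma_G(z)$ at $z$, so $\sigma_K(z)=\sigma_G(z)$. If $z$ has a color, then every member of $G^z$ takes the opposite value at $z$, so $c_z(z)=1-\sigma_G(z)$. Thus $c_z\ne\sigma_K$.

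It follows that $g_G$ passes $S$ whenever $\sigma_K$ is the only marked color in $S$. This has probability at least $1/(e(H+1))$. □

We next turn a statement of this kind into an algorithm. The recursion is that of [Man99], with an explorer in place of a single strategy at each node.

**Lemma 3.2** *Let $\dim\mathcal F\le d$. Let $\mathcal C_0=\{\emptyset\},\mathcal C_1,\dots,\mathcal C_R$ be families of subclasses of $\mathcal F$, with $\mathcal F\in\mathcal C_R$. Let $p_1,\dots,p_R\in(0,1]$ be at least inverse polynomial in $H$.*

*Suppose that each nonempty $G\in\mathcal C_j$ has an $s$-bit explorer with the following property: whenever $|S|\le H$ and $\pi(S)<p_j$, the class $G_S$ is covered by at most two members of $\mathcal C_{j-1}$. Then some $(R,s)$-algorithm succeeds, outputs a member of $\mathcal F$, and uses*
$$\tilde O\Big(\sum_{j=1}^R\frac1{p_j\epsilon^2}\prod_{i>j}\frac H{p_i\epsilon}\Big)$$
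*trajectories.*

**Proof:** The algorithm grows a tree. Its nodes at level $j$ are nonempty members of $\mathcal C_j$, and its root is $\mathcal F$, at level $R$. Each round processes one level. At a node $G$ of level $j$, the algorithm does two things with the explorer of $G$.

First, it estimates $V^{p_j}(f)$ within $\epsilon/4$ for all $f\in\mathcal F$, by Lemma 2.2.

Second, it generates $\ell_j=\lceil4\ln(6R)/(p_j\epsilon)\rceil$ further trajectories. For each of them, each step $i$ and each action $a$, it forms the sample $S$ consisting of the first $i-1$ steps followed by $(x_i,a)$. If $\pi(S)<p_j$, the nonempty classes covering $G_S$ become children of $G$.

The output is a member of $\mathcal F$ that attains the largest estimate over all nodes.

A node of level $j$ has at most $4H\ell_j$ children, so the size of the tree has a polynomial bound. Choose $\delta$ in Lemma 2.2 so that all the estimates are accurate with probability at least $5/6$. The stated number of trajectories follows.

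For correctness, fix an $\epsilon/4$-near-best $f^*\in\mathcal F$. Call a node of level $j$ *good* if its explorer satisfies $\Pr_{f^*}[\pi(t)<p_j]\le\epsilon/4$.

Consider a node that contains $f^*$ and is not good. With probability more than $\epsilon/4$, a trajectory of $f^*$ has a first step $i$ whose action brings $\pi$ below $p_j$. The prefix ending with the observation $x_i$ still has $\pi\ge p_j$. Summing (1) over these disjoint events, a run of the explorer produces such a prefix with probability at least $p_j\epsilon/4$. When it does, the choice $a=f^*(x_i)$ creates a child containing $f^*$. So the node has such a child except with probability $1/(6R)$.

A node of level $1$ that contains $f^*$ is always good, because at that level $\pi(S)<p_1$ implies $G_S=\emptyset$. Hence the tree contains a good node with probability at least $5/6$.

Suppose that it does, and that the estimates are accurate. By (2), the largest estimate is at least $V(f^*)-\epsilon/2$. By (2) again, the output has expected return at least $V(f^*)-3\epsilon/4$. □

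Let $\mathcal C_j$ consist of the subclasses of dimension at most $2j-1$, and use the explorers of Lemma 3.1. This gives the following theorem.

**Theorem 3.3** *If $\dim\mathcal F\le d$, then some $(\lfloor d/2\rfloor+1,0)$-algorithm succeeds with $\mathrm{poly}(H,1/\epsilon)$ trajectories.*

## 4 General algorithms

### 4.1 Controllers that store observations

Each stored observation lets a round account for one more mistake.

**Theorem 4.1** *Let $\dim\mathcal F\le d$, and let observations have $b$ bits. If $R(k+2)>d$, then some $(R,kb)$-algorithm succeeds with $\tilde O(H^d/\epsilon^{R+1})$ trajectories.*

**Proof:** We may assume that $R=\lfloor d/(k+2)\rfloor+1$. Put $D_j=d-(R-j)(k+2)$, so that $D_0<0$ and $0\le D_1\le k+1$. Let $\mathcal C_j$ consist of the empty class and the subclasses of dimension at most $D_j$.

For nonempty $G\in\mathcal C_j$ and $\kappa\le k$, define an explorer as follows. It chooses $J$ uniformly among the subsets of $\{1,\dots,H\}$ of size at most $\kappa$. There are at most $(H+1)^\kappa$ of these. It maintains a class $G'$, initially $G$.

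* At a step outside $J$, it plays $\sigma_{G'}(x)$.
* At a step in $J$, it plays the opposite action and replaces $G'$ by $(G')^x$.
* Once $\kappa$ replacements have been made, it instead follows $g_{G'}$ to the end. These random functions are drawn in advance for all possible $G'$.

If $G'$ becomes empty, the explorer plays $0$. It needs to store only the observations at the steps in $J$, which takes $\kappa b$ bits.

Let $|S|\le H$ and $G_S\ne\emptyset$. Simulate the updates of $G'$ along $S$. Consider the set $J$ of the first $\kappa$ steps at which the label contradicts the current $\sigma_{G'}$, or of all such steps if there are fewer. Throughout the simulation, $G_S\subseteq G'$.

If $|J|<\kappa$, the explorer passes $S$ whenever it chooses $J$. If $|J|=\kappa$, then finally $\dim G'\le D_j-\kappa$, and we apply Lemma 3.1 to $G'$ and the rest of $S$. So either
$$\pi(S)\ge\frac1{e(H+1)^{\kappa+1}},$$
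or $G_S$ is covered by two classes that are empty or have dimension at most $D_j-\kappa-2$.

For $j\ge2$ take $\kappa=k$, which gives $1/p_j=O(H^{k+1})$. For $j=1$ take $\kappa=D_1-1$ if $D_1\ge1$, and run the only member of $G$ if $D_1=0$. In both cases $1/p_1=O(H^{D_1})$. In the bound of Lemma 3.2, the dominant term is $j=1$, and it is of order
$$\frac{H^{D_1}}{\epsilon^2}\Big(\frac{H^{k+2}}\epsilon\Big)^{R-1}=\frac{H^d}{\epsilon^{R+1}}.\qquad\square$$

A standard example shows that the exponent of $H$ cannot be lowered. Take the functions on $\{1,\dots,H\}$ with at most $d$ ones. Let the POMDP show $1,\dots,H$ regardless of the actions, and pay $1$ only for one secret action sequence with $d$ ones. Each trajectory tests a single sequence, so $\Omega(\binom Hd)$ trajectories are needed for $\epsilon<1/2$.

If we omit the functions $g_{G'}$, the construction needs only the black box. The case $k=0$ of the next theorem is the guarantee of [Man99].

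**Theorem 4.2** *Let observations have $b$ bits. If $R(k+1)>d$, then some black box $(R,kb)$-algorithm succeeds with $\mathrm{poly}(H,1/\epsilon)$ trajectories and queries.*

**Proof:** Call a sample $U$ a *mistake list* if $A$ errs on every entry when fed $U$. Let $\mathcal C_j$ consist of the empty class and the classes $\mathcal F_U$, for mistake lists $U$ of length $(R-j)(k+1)$. The mistake bound gives $\mathcal C_0=\{\emptyset\}$. We represent a node by its list $U$.

The explorer chooses $J$ as above, with $\kappa=k$. It follows the hypothesis of $A$ after $U$, except that at each step in $J$ it plays the opposite action and appends that correction to the list. It stores at most $k$ observations, and recomputes everything else by queries.

Run $A$ from $U$ along a sample $S$, feeding it only its errors. If it errs at most $k$ times, then $\pi(S)\ge(H+1)^{-k}$. Otherwise $\pi(S)=0$, and appending the first $k+1$ errors to $U$ gives a member of $\mathcal C_{j-1}$ that covers $(\mathcal F_U)_S$. So Lemma 3.2 applies, and both $\pi$ and the children can be computed by queries.

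In the final maximization it suffices to consider the hypotheses of $A$ after at most $d$ labeled observations from the data. There are polynomially many, and they belong to $\mathcal F$. One of them agrees with $f^*$ on all the data, as we see by feeding $A$ its errors on $f^*$ until none remain. That hypothesis has the same estimates as $f^*$. □

### 4.2 Fewer rounds

When there are too few rounds, each round can advance $H/R$ steps by acting at random. The point to check is that only polynomially many candidates survive a round, although the round contains exponentially many trajectories.

**Theorem 4.3** *If $\dim\mathcal F\le d$, then for every $R$ some $(R,0)$-algorithm succeeds with $2^{H/R}\,\mathrm{poly}(H,1/\epsilon)$ trajectories.*

**Proof:** Let $m=\lceil H/R\rceil$. By dropping rounds, we may assume that $(R-1)m<H\le Rm$. Let $\eta=\epsilon/(4R)$, and fix an $\epsilon/4$-near-best $f^*\in\mathcal F$. Call a function *$j$-good* if it passes the first $jm$ steps of a trajectory of $f^*$ with probability at least $1-j\eta$.

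Write $h_U=\sigma_{\mathcal F_U}$ when $\mathcal F_U\ne\emptyset$. For every finite $Z\subseteq X$ there is a sample $U$ of at most $d$ points of $Z$, labeled by $f^*$, such that $h_U=f^*$ on $Z$. Indeed, adding to $U$ a point of disagreement lowers $\dim\mathcal F_U$.

The algorithm builds lists of functions $L_0,\dots,L_{R-1}$, where $L_0$ contains one arbitrary function. In round $j$, the explorer of $h\in L_{j-1}$ follows $h$ for $(j-1)m$ steps and then acts uniformly at random.

For $j<R$, run each explorer $\ell$ times, and keep only the first $jm$ steps of each run. Call a run *plausible* if some member of $\mathcal F$ passes it. Suppose that the explorer has at most
$$B=12R\,\ell\,(m+1)^d\,2^{-m}$$
plausible runs. In this case add to $L_j$ every $h_U$ for which $U$ consists of at most $d$ observations from these runs, with any labels for which $\mathcal F_U\neq\emptyset$.

We claim that if some $h\in L_{j-1}$ is $(j-1)$-good, then $L_j$ contains a $j$-good function except with probability $1/(6R)$.

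First we bound the number of plausible runs. After a prefix $S$ with $\mathcal F_S\neq\emptyset$, a random action disagrees with $\sigma_{\mathcal F_S}$ with probability $1/2$. A plausible run has at most $d$ such disagreements among its $m$ random steps. So a run is plausible with probability at most $(m+1)^d2^{-m}$. By Markov's inequality, the explorer of $h$ exceeds the limit $B$ with probability at most $1/(12R)$.

Next we use a compression argument [LW86]. Say that a run *refutes* $h'$ if $f^*$ passes it and $h'$ does not. Suppose that $h'$ is not $j$-good. Then with probability at least $\eta$, a trajectory of $f^*$ is passed by $h$ for $(j-1)m$ steps and is not passed by $h'$ for $jm$ steps. By (1), each run refutes $h'$ with probability at least $\eta2^{-m}$.

There are at most $(\ell H+1)^d$ ways to choose a sequence of at most $d$ positions in the runs. Labeling the observations at these positions by $f^*$ defines a function $h_U$ that is independent of at least $\ell-d$ of the runs. The probability that some such $h_U$ is neither $j$-good nor refuted is therefore at most
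$$(\ell H+1)^d\exp\big(-(\ell-d)\,\eta\,2^{-m}\big).$$
This is at most $1/(12R)$ for a suitable $\ell=O\big(2^m(H+\log(1/\epsilon))/\epsilon\big)$.

One of these functions $h_U$ is added to $L_j$ and agrees with $f^*$ on all observations of the plausible runs. It is not refuted, since a refuting run is plausible. So it is $j$-good, which proves the claim.

The limit $B$ is polynomial, and $|L_j|\le(2BH+1)^d|L_{j-1}|$. Hence all the lists have polynomial size. With probability at least $5/6$, the list $L_{R-1}$ contains an $(R-1)$-good function, and its explorer satisfies $\Pr_{f^*}[\pi(t)<2^{-m}]\le\epsilon/4$.

In round $R$, apply Lemma 2.2 to the explorer of every $h\in L_{R-1}$, with $p=2^{-m}$, accuracy $\epsilon/4$ and $\delta=1/(6|L_{R-1}|)$. Output a strategy with the largest estimate, or any strategy if the list is empty. Correctness follows from (2), as in Lemma 3.2. □

## 5 Lower Bounds

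### 5.1 Locks

Let $P=((x_1,y_1),\dots,(x_n,y_n))$ be a sample with $n\le H$, and let $v\in[0,1]$. The deterministic POMDP $\mathrm{Lock}(P,v)$ shows $x_i$ at step $i$, as long as all earlier actions have matched their labels. After a wrong action, or after step $n$, it shows a fixed observation $x_0$. Its only reward comes at step $H$. The reward is $v$ if the agent passed $P$, and $1/2$ otherwise.

Suppose that $\epsilon<1/4$, that some member of $\mathcal F$ passes $P$, and that some other member does not. A strategy that passes $P$ with probability $q$ has expected return $1/2+q(v-1/2)$. To be $\epsilon$-near-best, it needs $q>1/2$ when $v=1$, and $q<1/2$ when $v=0$. So we have:

$(*)$ No strategy is $\epsilon$-near-best in both $\mathrm{Lock}(P,0)$ and $\mathrm{Lock}(P,1)$.

We build $P$ from $R$ blocks, in such a way that round $j$ does not get beyond block $j$.

**Lemma 5.1** *Let $m\ge1$, $Rm\le H$ and $\epsilon<1/4$. Let $\mathcal P_0,\dots,\mathcal P_R$ be sets of samples, where $\mathcal P_0$ consists of the empty sample. Assume the following.*

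1. *For every $j\in\{1,\dots,R\}$, every $P\in\mathcal P_{j-1}$ and every $s$-bit explorer, there is a sample $B$ of length $m$ with $PB\in\mathcal P_j$ and $\pi(B)\le2^{1-m}$.*
2. *Every $P\in\mathcal P_R$ is passed by some member of $\mathcal F$.*

*Then every successful $(R,s)$-algorithm uses at least $2^m/(6R)-1$ trajectories.*

**Proof:** Suppose that an algorithm uses $T$ trajectories, where $T+1<2^m/(6R)$. We may assume that its lists have length at most $T$ whatever data it receives. Fix $f_0\in\mathcal F$.

We choose blocks $B_1,\dots,B_R$ in turn, together with a *reference run* in which round $j$ is executed in $\mathrm{Lock}(B_1\cdots B_j,1/2)$. In this run, the distribution of the list of round $j$ depends only on $B_1,\dots,B_{j-1}$.

Pad this list to length $T+1$ with copies of $f_0$, choose a uniform entry, and show it the observations of $B_1\cdots B_{j-1}$. Its behavior in the next $m$ steps defines an $s$-bit explorer. Choose $B_j$ for this explorer by the first assumption. The probability that some entry of the padded list passes $B_1\cdots B_j$ is then at most
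$$(T+1)\,2^{1-m}<\frac1{3R}.$$
In particular $f_0$, which is always on the padded list, does not pass $B_1$. So $(*)$ applies to $P=B_1\cdots B_R$.

A controller that does not pass $B_1\cdots B_j$ has the same trajectory in $\mathrm{Lock}(B_1\cdots B_j,1/2)$ as in $\mathrm{Lock}(P,v)$. Run the algorithm with the same coins in $\mathrm{Lock}(P,0)$ and $\mathrm{Lock}(P,1)$. With probability more than $2/3$, both runs coincide with the reference run, and so they have the same output. By $(*)$, the two failure probabilities sum to more than $2/3$. Hence the algorithm does not succeed. □

### 5.2 A hard class

We need blocks that are identified after $k+2$ mistakes, but whose labels look random to a controller with less than $k+1$ observations of memory.

Let $\mathbb F$ be a field of size $N\ge m$, and fix distinct $z_1,\dots,z_m\in\mathbb F$. To each polynomial $q$ over $\mathbb F$ of degree at most $k+1$ we attach labels $y_q\in\{0,1\}^m$. The $i$th observation of the block $B_q$ is $(i,q(z_i))$, and its label is $y_q(i)$.

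**Lemma 5.2** *If $N^{k+1}\ge3m(s+1)2^{s+m}$, the labels can be chosen so that every $s$-bit controller passes at most a $2^{1-m}$ fraction of the blocks.*

**Proof:** Choose all labels independently and uniformly, and fix a controller. Its actions on the observations of $B_q$ do not depend on the labels. So it passes each of the $N^{k+2}$ blocks independently with probability $2^{-m}$. Let $\lambda=2^{-m}N^{k+2}$. By the Chernoff bound, it passes more than $2\lambda$ blocks with probability at most $e^{-\lambda/3}$.

By renaming states, we may fix the initial state. At each of the $m$ steps only $N$ observations are possible. So the behavior of a controller on the blocks is described by $m\,2^sN(s+1)$ bits, which by assumption is at most $\lambda/3$. Since $2^{\lambda/3}e^{-\lambda/3}<1$, some choice of labels works for all controllers. □

**Theorem 5.3** *Let $R(k+2)\le d$, $H\ge R$, $\epsilon<1/4$, and*
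$$0\le s\le(k+1)b-4d(H+\log b).$$
*There is a class $\mathcal F$ on $b$-bit observations, with $\dim\mathcal F\le d$, for which every successful $(R,s)$-algorithm uses at least $2^{\lfloor H/R\rfloor}/(6R)-1$ trajectories.*

**Proof:** Let $m=\lfloor H/R\rfloor$ and $N=2^{b-\lceil\log H\rceil}$. The hypothesis gives $b\ge4H$, so $N\ge m$. It also gives $s+1\le db$ and $d\ge2$, so
$$(k+1)\lceil\log H\rceil+m+\log\big(3m(s+1)\big)\le(2d+4)H+\log b\le4d(H+\log b).$$
Thus the condition of Lemma 5.2 holds. Fix the labels that it provides.

Let $X=\{1,\dots,R\}\times\{1,\dots,m\}\times\mathbb F$, which has at most $2^b$ elements. The class has one strategy for each tuple $(q_1,\dots,q_R)$ of polynomials of degree at most $k+1$, defined by
$$f(j,i,u)=1\iff u=q_j(z_i)\ \text{ and }\ y_{q_j}(i)=1.$$

To learn this class, treat each $j$ separately. Predict $1$ only on observations already known to be positive, until $k+2$ distinct positive observations have been seen. These have distinct indices $i$, so they determine $q_j$, and no further mistakes are made for this $j$. Hence $\dim\mathcal F\le R(k+2)\le d$.

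Let $\mathcal P_j$ consist of all concatenations $B_{q_1}\cdots B_{q_j}$, with the observations of each block tagged by its index. By Lemma 5.2 and averaging, every explorer passes some block with probability at most $2^{1-m}$. Each member of $\mathcal P_R$ is passed by the corresponding strategy. So Lemma 5.1 applies. □

### 5.3 Black box algorithms

Lemma 3.1 requires two observations to recognize, separately, that they lead to the same hypothesis. Queries to a black box do not allow this.

Say that a black box algorithm has *query bound* $Q\ge1$ if at most $Q$ observations appear in its queries while it prepares any one round, and at most $Q$ appear in the queries of any one step of a controller.

**Theorem 5.4** *Let $R(k+1)\le d$, $H\ge R$, $\epsilon<1/4$, $X=\{0,1\}^b$, and*
$$0\le s\le(k+1)b-6d(H+\log Q).$$
*Consider a black box $(R,s)$-algorithm with query bound $Q$ that succeeds for every class on $X$ and every realizable algorithm $A$ that learns it with at most $d$ mistakes. It must use more than $2^{\lfloor H/R\rfloor}/(6R)$ trajectories.*

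**Proof:** Let $m=\lfloor H/R\rfloor$, and suppose that the algorithm uses $T\le2^m/(6R)$ trajectories. We may assume that it respects the bounds $T$ and $Q$ whatever answers it receives. Choose $P=B_1\cdots B_R$ at random, with blocks of length $m$. Its observations are drawn uniformly without replacement, and its labels are independent and uniform.

*The class.* Let $Z_j$ be the set of observations labeled $1$ in $B_j$. For $Y\subseteq X$, let $\overline Y$ be the union of $Y$ with all the sets $Z_j$ for which $|Y\cap Z_j|\ge k+1$. The class $\mathcal F$ consists of the indicators of the sets $\overline Y$ with $|Y|\le d$.

Since $R(k+1)\le d$, the class contains the indicator of $\bigcup_jZ_j$, which passes $P$. The choices $Y=\emptyset$ and $Y=\{x_1\}$ give opposite actions on the first observation $x_1$, so one of them does not pass $P$. Thus $(*)$ applies.

*The black box.* The algorithm $A$ keeps the set $Y$ of observations on which it has wrongly predicted $0$, up to the first $d$ of them. It predicts by $\overline Y$, so it is realizable.

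For a target $\overline{Y^*}$ we always have $\overline Y\subseteq\overline{Y^*}$, so $A$ never wrongly predicts $1$. In $Z_j$ it makes at most $\min\{k+1,|Y^*\cap Z_j|\}$ mistakes. Outside these sets it errs only on points of $Y^*$, once on each. So it makes at most $|Y^*|\le d$ mistakes.

*The reference run.* Define $A_j$ in the same way as $A$, but using only $Z_1,\dots,Z_j$. Call a query *$j$-revealing* if it contains at least $k+2$ distinct observations of $B_j\cdots B_R$. A set $Z_i$ affects a prediction only when $Y$ contains $k+1$ of its points and the input is a further point of $Z_i$. So $A_{j-1}$ and $A$ agree on every query that is not $j$-revealing.

In the reference run, round $j$ is prepared and executed with the black box $A_{j-1}$, in $\mathrm{Lock}(B_1\cdots B_j,1/2)$. Call round $j$ *bad* if a controller passes $B_1\cdots B_j$, or if a $j$-revealing query is made. If no round is bad, then the true runs for $v=0$ and $v=1$ both coincide with the reference run through round $R$, and so they have the same output.

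Condition on the coins and on $B_1,\dots,B_{j-1}$. This fixes the list of round $j$, and also $A_{j-1}$. The actions of the controllers on the observations of $B_j$ are independent of its labels. So some controller passes with probability at most $T2^{-m}\le1/(6R)$.

To bound the revealing queries, fix a controller, a step $i$ and a state. The current observation is either $x_0$ or the $i$th observation of $P$. Fix one of these two cases, and in the second case condition on that observation. This determines a set of at most $Q$ queried observations. For a revealing query, this set must contain $k+1$ of the observations of $P$ on which we have not conditioned. This has probability at most
$$\Big(\frac{HQ}{2^b-H}\Big)^{k+1}\le\big(2HQ\,2^{-b}\big)^{k+1},$$
where we used $b\ge6H$. The same bound holds for the queries made while preparing the round.

Summing over all rounds, the probability of a revealing query is at most
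$$R\,(2TH2^s+1)\big(2HQ\,2^{-b}\big)^{k+1}\le2H\,2^{H+s}\,(2HQ)^d\,2^{-(k+1)b}<\frac16.$$
The last inequality follows from the bound on $s$, since $\log(12H)<4H$ and $\log(2H)\le H$.

So with probability more than $2/3$, no round is bad. By $(*)$, there are $P$ and $v$ on which the algorithm fails with probability more than $1/3$. □

## 6 The number of rounds for a given class

The mistake bound determines the number of rounds only in the worst case. We now define the parameter that determines it for each class.

Fix a positive integer $c$. A class is *$(0,c)$-easy* if it is empty. A class $G$ is *$(j,c)$-easy* if there is a random function $g:X\to\{0,1\}$ such that every sample $S$ satisfies
$$\Pr[g\text{ passes }S]\ge(|S|+1)^{-c}\qquad\text{or}\qquad G_S\text{ is }(j-1,c)\text{-easy}.$$
By induction on $j$, every subclass of a $(j,c)$-easy class is $(j,c)$-easy. Let $r(\mathcal F)$ be the least $j$ such that $\mathcal F$ is $(j,c)$-easy for some $c$, or $\infty$ if there is no such $j$.

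Call a set of samples $\mathcal S$ *closed* if it contains every sample whose pairs all come from a single member of $\mathcal S$. The next lemma shows that beating random guessing by a factor of two, at one length and with any finite memory, already yields such a function $g$. Its proof adapts the majority vote argument of [AMSY23] to controllers, using boosting [FS97].

**Lemma 6.1** *For all $m$ and $s$ there is a $c$ with the following property. Let $\mathcal S$ be closed, and suppose that some $s$-bit explorer passes each member of $\mathcal S$ of length $m$ with probability more than $2^{1-m}$. Then some random function passes each $S\in\mathcal S$ with probability at least $(|S|+1)^{-c}$.*

**Proof:** Let $\gamma=1/(6m)$. Define a random function $h$ by drawing a controller from the explorer, and then choosing uniformly one of its $m2^s$ functions $\alpha_i(w,\cdot)$ with $i\le m$.

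Let $D$ be any distribution on the pairs of some $S\in\mathcal S$. Call a function *weak* for $D$ if it agrees with a pair drawn from $D$ with probability at least $1/2+\gamma$. Draw $m$ independent pairs from $D$. They form a member of $\mathcal S$, so the explorer passes them with probability more than $2\cdot2^{-m}$.

A controller none of whose functions is weak passes these pairs with probability at most $(1/2+\gamma)^m<\frac32\cdot2^{-m}$. This is because its state at each step is independent of the current pair. So the random controller has a weak function with probability at least $2^{-m-1}$. Therefore $h$ is weak for $D$ with probability at least $\beta=2^{-m-1-s}/m$.

Choose $n\ge1$ with probability $2^{-n}$, and let $g$ be the majority of $n$ independent copies $h_1,\dots,h_n$ of $h$, breaking ties arbitrarily.

Fix a nonempty $S\in\mathcal S$. Give each of its entries weight $1$, and let $\theta=\sqrt{(1-2\gamma)/(1+2\gamma)}$. After drawing $h_i$, multiply the weight of an entry by $\theta$ if $h_i$ agrees with it, and by $1/\theta$ otherwise. With probability at least $\beta^n$, every $h_i$ is weak for the normalized weights that precede it. In this event the total weight is multiplied by at most $\sqrt{1-4\gamma^2}$ each time, and ends at most $|S|e^{-2\gamma^2n}$.

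For $n=\lfloor\ln|S|/(2\gamma^2)\rfloor+1$ this is less than $1$, so a strict majority is right on every entry. Thus $g$ passes $S$ with probability at least $(\beta/2)^n$. This is at least $(|S|+1)^{-c}$ for a constant $c$ that depends only on $m$ and $s$. □

**Theorem 6.2** *Let $\mathcal F\subseteq\{0,1\}^X$ be nonempty, with $\dim\mathcal F\le d<\infty$.*

1. *If $R\ge r(\mathcal F)$, then some $(R,0)$-algorithm succeeds with $\mathrm{poly}(H,1/\epsilon)$ trajectories, where the polynomial depends on $\mathcal F$.*
2. *If $R<r(\mathcal F)$, then for all $H\ge R$, all finite $s$ and all $\epsilon<1/4$, every successful $(R,s)$-algorithm uses at least $2^{\lfloor H/R\rfloor}/(6R)-1$ trajectories.*
3. *We have $r(\mathcal F)\le\lfloor d/2\rfloor+1$, and for every $d$ some class attains this bound.*

**Proof:** For the first part, apply Lemma 3.2 with $r(\mathcal F)$ rounds. Take $\mathcal C_j$ to be the $(j,c)$-easy subclasses, for a $c$ that witnesses $r(\mathcal F)$, and take $p_j=(H+1)^{-c}$.

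For the second part, let $m=\lfloor H/R\rfloor$, and take $c$ from Lemma 6.1. Let $\mathcal P_j$ consist of the samples $P$ of length $jm$ for which $\mathcal F_P$ is not $(R-j,c)$-easy. Since $R<r(\mathcal F)$, the empty sample belongs to $\mathcal P_0$. Every $P\in\mathcal P_R$ has $\mathcal F_P\ne\emptyset$.

Given $P\in\mathcal P_{j-1}$, let $\mathcal S$ be the set of samples $S$ for which $\mathcal F_{PS}$ is not $(R-j,c)$-easy. It is closed, because subclasses of easy classes are easy. Suppose that some $s$-bit explorer passed all its members of length $m$ with probability more than $2^{1-m}$. Then Lemma 6.1 would show that $\mathcal F_P$ is $(R-j+1,c)$-easy, contrary to $P\in\mathcal P_{j-1}$. So both assumptions of Lemma 5.1 hold.

The inequality in the third part follows from the second part and Theorem 3.3, by letting $H$ grow. For $d\le1$ it is an equality, since a nonempty class has $r(\mathcal F)\ge1$.

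For $d\ge2$, let $R=\lfloor d/2\rfloor$. For each $H\ge R$ take the class of Theorem 5.3 with $k=s=0$ and a sufficiently large $b$. Place these classes on disjoint domains, extend their members by $0$, and take the union. The learning rule in that proof still makes at most $2R\le d$ mistakes, because it predicts $0$ on a domain until it sees a positive observation there. For this class, every successful $(R,0)$-algorithm uses exponentially many trajectories. By the first part, $r(\mathcal F)>R$. □

Theorem 4.3 matches the second part up to a polynomial factor. So for each class of finite mistake bound, the cost of $R$ rounds with bounded memory is either polynomial or $2^{H/R}$ up to a polynomial factor, with nothing in between.

The first level of this hierarchy is a known one. The condition $r(\mathcal F)=1$ says that the fractional chromatic numbers of the contradiction graphs of $\mathcal F$ grow polynomially. By [AMSY23], this holds exactly when $\mathcal F$ is PAC learnable with pure differential privacy.
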